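# Propagating Cycle Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded cycle synthesis asks a SAT solver for a Mealy machine with $n$ states and at most $m$ simple cycles. We show how far the encoding of the cycle bound can be improved. Encodings that guess witness trees can require resolution refutations of size $2^{\Omega(m)}$, doubly exponential in $n$, even if the implementation is unique. We give a Horn encoding of size $m\cdot n^{O(1)}$ on which unit propagation alone detects every violation of the bound. We then prove, without complexity assumptions, that this is optimal up to a polynomial: there is a $\delta>0$ such that, for large $n$ and $m\le 2^{n^\delta}$, every encoding with this property has size at least $m^\delta$.

## 1 Introduction

A synthesized controller is more useful if its designer can read it. Bounded synthesis [10] therefore limits the number of states of the implementation. Finkbeiner and Klein [8, 9] add a limit on the number of simple cycles. Their SAT encoding guesses a machine together with a witness for its cycle count, namely the search trees of Tiernan's algorithm [23].

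Guessing has a price. To show that an implementation is optimal, the solver must refute the instance with the next smaller bound, and hence rule out every possible witness. Both timeouts reported for the method in [8] occur on such instances, and one of them concerns a machine with four states. Ideally, the solver would guess only the machine. Unit propagation would then report a conflict as soon as the chosen transitions form too many cycles. Is there a small formula with this behavior, and how small can it be?

Propagation has been studied for the bound $m=0$, that is, for acyclicity [14]. For larger bounds, Johnson's algorithm [18] counts up to $m$ cycles in time $m\cdot n^{O(1)}$. Translating it into clauses does not guarantee propagation, because the algorithm also branches on the absence of edges. This obstacle can be fatal. Bessiere, Katsirelos, Narodytska and Walsh [7] showed that propagation corresponds to *monotone* circuits, and that some tractable constraints have no polynomial propagating encoding. To our knowledge, the question was open for the cycle bound.

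We first show that witness trees are expensive. A machine that repeatedly echoes its input for $k$ steps has $n=2k+1$ states and $2^k$ cycles. With witness trees, refuting the bound $m=2^k-1$ for this behavior takes $2^{2^{\Omega(n)}}$ resolution steps (Theorem 2). This is a lower bound for solvers based on clause learning [4]. We also show that the trees of [8] can be exponentially larger than stated there (Theorem 1).

We then determine the size of propagating encodings up to a polynomial, for bounds up to $2^{n^\delta}$. There is such an encoding of size $m\cdot n^{O(1)}$, which can be constructed by a randomized algorithm (Theorem 3). It is linear in $m$, whereas the formula of [8] is quadratic, and it reduces the refutation above to $2^{n^{O(1)}}$ steps. Conversely, size $m^\delta$ is necessary (Theorem 5). If $m$ is at least a suitable polynomial in $n$, this holds even for graphs of outdegree two, and even if only violations by a factor of $m^\delta$ have to be detected.

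The upper bound stores the prefixes of all cycles in a hash table that is read and written without negation. The lower bound starts from the lifting theorem of Garg, Göös, Kamath and Sokolov [13]. Its main difficulty is that the bound must be polynomial in the number of cycles, so the reduction has to control *all* cycles of its graphs, including the unintended ones. Our gadgets borrow ideas from the switch of Fortune, Hopcroft and Wyllie [11] and from Slivkins' reduction for disjoint paths in acyclic graphs [21].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. Graphs are directed and may have loops, but no parallel edges. Cycles are simple, and $\#(G)$ is the number of cycles of $G$. As in [8], the cycles of a Mealy machine are those of its state graph. The *synthesis formula* for a universal co-Büchi automaton $\mathcal A$ and a bound $n$ is the bounded synthesis encoding of [8], together with the clauses that define the edge variables $\mathrm{edge}(t,t')$ from the transitions.

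The size of a CNF is its number of literal occurrences. Let $\Phi$ be a CNF over the edge variables for $[n]$ and any auxiliary variables, and let $G$ be a graph on $[n]$.

- $\Phi$ *admits* $G$ if it is satisfiable when exactly the edges of $G$ are set to true.
- $\Phi$ *detects* $G$ if unit propagation reaches a conflict when the edges of $G$ are set to true and all other variables are unassigned.

An admitted graph is never detected. We call $\Phi$ an *$(n,m)$-encoding* if it admits exactly the graphs with $\#(G)\le m$. The encoding is *propagating* if it detects all other graphs.

A *monotone circuit* consists of constants and binary AND and OR gates. We use the following form of the correspondence from [7].

**Lemma 1.**

1. *A monotone circuit of size $S$ that accepts exactly the graphs with $\#(G)>m$ yields a propagating Horn $(n,m)$-encoding of size $O(S)$.*
2. *For every CNF of size $S$, a monotone circuit of size $O(S^3)$ accepts exactly the detected graphs.*

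*Proof.* For (1), introduce a variable for each gate, the implications from the inputs of a gate to the gate, and a clause forbidding the output. For (2), compute for each literal and each $i\le 2S$ whether the literal is derived within $i$ rounds. It is derived in a round if it was derived before, or if it occurs in a clause whose other literals have been refuted. Each round takes $O(S^2)$ gates. Accept if two complementary literals are derived. ∎

In (1), we may add for every edge $e$ a copy of the circuit with $e$ fixed to true, whose output implies $\neg e$. At the cost of a factor $n^2$, propagation then also excludes every edge whose addition would exceed the bound.

A *resolution refutation* derives the empty clause by inferring $C\vee C'$ from $C\vee x$ and $C'\vee\neg x$. Its size is its number of clauses, and its *width* is the length of its longest clause.

## 3 Bounds on witness trees

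We recall the witness used by Algorithm 1 and Table 1 of [8]. Fix an order on the vertices. The *witness tree* of $r$ consists of all simple paths that start in $r$ and stay in the strongly connected component of $r$ in the subgraph on the vertices $\ge r$. The parent of a path is obtained by deleting its last vertex. A node is *red* if its last vertex has an edge to $r$, so the red nodes correspond to the cycles.

The encoding provides $m$ *slots* for each vertex. The solver has to put every node into a slot of its last vertex, and to list the at most $m$ slots that hold red nodes.

### 3.1 The size of the trees

Lemma 4 of [8] bounds the size of a witness tree by $m\cdot n$. This bound fails because a path may end in a vertex whose successors all lie on the path. Tarjan [22] observed the same effect for Tiernan's algorithm.

**Theorem 1.** *For every $k\ge1$, there is a strongly connected graph with $5k+1$ vertices and $4k$ cycles such that, under every order, some witness tree has at least $2^{k/2}$ nodes with the same last vertex.*

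*Proof.* Take vertices $v_0,\dots,v_k$. Connect $v_{i-1}$ and $v_i$ by two paths of length two in each direction, with fresh midpoints. Every cycle consists of one forward and one backward path between the same two vertices, so there are $4k$ cycles.

Let $r$ be the least vertex. Let $v_i$ be $r$ itself or, if $r$ is a midpoint, its successor. One of $v_0$ and $v_k$ is at least $k/2$ stages away from $v_i$. There are at least $2^{k/2}$ direct paths from $v_i$ to that end, and none of them uses a predecessor of $v_i$. Each gives a node of the tree of $r$. ∎

This defect can be repaired by pruning the paths that do not extend to a cycle. Our next example has no such paths, so pruning does not affect it.

### 3.2 The size of refutations

We isolate the two properties of the encoding that matter. Fix an $n$-state implementation and an order on its states. A *placement* chooses a set of nodes that contains the roots, is closed under parents, and has at most $m$ red nodes. It puts these nodes into distinct slots of their last vertices, with each root in the first slot of its vertex.

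A *slot formula* for $(\mathcal A,n,m)$ is a CNF that has, for every such implementation and order, an assignment $\alpha_\pi$ for each placement $\pi$, subject to the following conditions.

- **(W1)** Every variable belongs to a slot. Its value in $\alpha_\pi$ is determined by the set of slots holding red nodes, the content of its own slot, and the slot holding the parent of that content.
- **(W2)** Every clause is either satisfied by all $\alpha_\pi$, or belongs to a slot $s$ and a vertex $t$. In the second case, $\alpha_\pi$ falsifies it only if $s$ holds a node $u$ whose child $ut$ is not placed.

These conditions describe the encoding of [8], where we read the constraint on incoming blue edges as applying to occupied slots only. The variable $\mathrm{bedge}(s',s)$ belongs to $s$. The variables $\mathrm{redge}$, $\mathrm{wtree}$ and $\mathrm{visited}$ describe the content of one slot, and $\mathrm{rbound}$ lists the red slots. All other variables are fixed by the machine. The second kind of clause in (W2) is the requirement that every possible blue edge is taken.

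Our example is a cyclic version of the machine in Theorem 3 of [8]. The machine $\mathcal M_k$ has one input signal and the states $t_0$ and $(i,b)$, for $i\in[k]$ and $b\in\{0,1\}$. On input $b$, it moves from $t_0$ to $(1,b)$, from layer $i<k$ to $(i+1,b)$, and from layer $k$ to $t_0$. One output signal marks $t_0$, and another marks the states $(i,1)$.

The machine has $n=2k+1$ pairwise inequivalent states and $2^k$ cycles. Let $\mathcal A_k$ be the automaton with $n+1$ states that accepts exactly its traces. Up to renaming, $\mathcal M_k$ is the only $n$-state implementation of $\mathcal A_k$.

**Theorem 2.** *Let $k\ge2$, $n=2k+1$ and $m=2^k-1$. Every resolution refutation of a slot formula for $(\mathcal A_k,n,m)$ has size $2^{\Omega(m)}=2^{2^{\Omega(n)}}$.*

*Proof.* We find a pigeonhole principle in the formula and apply Beame and Pitassi's form [5] of Haken's argument [15].

Let $t_0$ be the least state. Its tree is a complete binary tree whose $2^k$ leaves are the red nodes. All other trees are single roots. Let $p=2^{k-1}-1$, and call the $p+1$ leaves ending in $(k,1)$ *pigeons*. Fix slots for all other nodes, and reserve $p$ further slots of $(k,1)$ as *holes*. There are enough slots, since $2^{k-1}+1\le m$.

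We consider the placements that fill the holes with $p$ pigeons and omit the remaining one. They all have the same $m$ red slots. By (W1), each variable depends on the content of at most one hole. Hence, each clause $C$ has a set $E(C)$ of hole–pigeon pairs such that $\alpha_\pi$ falsifies $C$ if and only if $\pi$ uses no pair of $E(C)$.

Suppose a refutation has fewer than $(20/19)^{\lfloor p/4\rfloor}$ clauses. We successively fix $\lfloor p/4\rfloor$ pairs, each time removing the hole and the pigeon. A clause is *heavy* if $E(C)$ contains no fixed pair and at least $p^2/10$ remaining pairs. There are at most $2p^2$ remaining pairs, so one of them lies in $E(C)$ for at least a twentieth of the heavy clauses. We fix this pair. In the end, no heavy clause is left, and $q\ge 3p/4$ holes remain.

Now consider only placements that use the fixed pairs. Let $O(C)$ be the set of pigeons that are omitted by some placement falsifying $C$. By (W2), $|O(C)|\le1$ for every clause of the formula. For the empty clause, $|O(C)|=q+1$. The set of a resolvent is contained in the union of the sets of its premises. Thus, some clause $C$ of the refutation satisfies
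$$(q+1)/3\le |O(C)|\le 2(q+1)/3 .$$

For $i\in O(C)$, choose a placement that omits $i$ and falsifies $C$. Take any remaining pigeon $i'\notin O(C)$, say in hole $j$, and replace it by $i$. The new placement omits $i'$ and therefore satisfies $C$. Hence, $(j,i)\in E(C)$. This gives at least $2(q+1)^2/9\ge p^2/8$ remaining pairs in $E(C)$. As $O(C)$ is not empty, $E(C)$ contains no fixed pair. So $C$ is heavy, a contradiction. ∎

## 4 Bounds on propagating encodings

The hardness in Theorem 2 comes from the freedom to arrange the nodes in the slots. We first remove this freedom, and then show how large any propagating encoding has to be.

### 4.1 Upper bounds

Let $\Gamma=\{0,\dots,n\}$. We write a cycle as the sequence of its vertices, starting with the least one and padded with zeros to length $n$. Let $P_j(G)\subseteq\Gamma^j$ be the set of prefixes of length $j$ of these words. Then $|P_j(G)|\le\#(G)$, with equality for $j=n$.

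A circuit receives a word $u$ as the bits $[u_i=a]$. The negation of such a bit is the disjunction of the bits $[u_i=b]$ with $b\ne a$. By De Morgan's laws, every polynomial-time property of $u$ alone therefore has a monotone circuit of polynomial size that is correct on all words. We start with the usual extension test of backtracking algorithms (cf. [20]).

**Lemma 2.** *For each $j\in[n]$, a monotone circuit of size $n^{O(1)}$ decides, given $u\in\Gamma^j$ and $G$, whether $u\in P_j(G)$.*

*Proof.* The word must consist of distinct vertices $u_1,\dots,u_\ell$, with $\ell\ge1$ and $u_1$ the least, followed by zeros. Call a vertex *free* if $\ell=j$, the vertex is larger than $u_1$, and it does not occur in $u$. These are properties of $u$ alone.

A word of this form is in $P_j(G)$ if and only if all $(u_i,u_{i+1})$ with $i<\ell$ are edges and some non-empty path from $u_\ell$ to $u_1$ has only free inner vertices. Reachability has monotone circuits of polynomial size. ∎

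Next, we need a representation of small sets of words that only grows when words are added. We superimpose their bits, as in superimposed codes [19], and separate them by reduction modulo primes [12].

Fix a capacity $t\ge1$, and let $Q$ be the set of the first $n^2t^2$ primes. We read words as numbers in base $n+1$. For any set of at most $t+1$ words of the same length $j\le n$, the product of the pairwise differences is less than $2^{n^2t^2}$. Hence, some $q\in Q$ *separates* the set, meaning that its words are distinct modulo $q$.

The *sketch* of $X\subseteq\Gamma^j$ has a row $\sigma[q,r]$ for each $q\in Q$ and each residue $r$ modulo $q$. This row is the bitwise OR of all $u\in X$ with $u\equiv r \pmod q$. A sketch has $(nt)^{O(1)}$ bits. A bit vector *covers* $X$ if it is bitwise at least the sketch of $X$.

**Lemma 3.** *For every monotone circuit $\psi(u,G)$, there is a monotone circuit $\psi^\exists(\sigma,G)$ of size $|\psi|\cdot(nt)^{O(1)}$ with the following properties.*

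1. *If $\sigma$ covers $X$ and some $u\in X$ satisfies $\psi(u,G)$, then $\psi^\exists(\sigma,G)$ holds.*
2. *If $\sigma$ is the sketch of $X$, $|X|\le t$, and $\psi^\exists(\sigma,G)$ holds, then some $u\in X$ satisfies $\psi(u,G)$.*

*Proof.* Let
$$\psi^\exists(\sigma,G)=\bigwedge_{q\in Q}\ \bigvee_{r<q}\big(\sigma[q,r]\neq0\ \wedge\ \psi(\sigma[q,r],G)\big).$$
In (1), for every $q$ the row of $u$ is bitwise at least $u$, and $\psi$ is monotone. In (2), choose a prime that separates $X$. Each non-zero row for this prime is a single word of $X$. ∎

We now distribute the prefixes over $O(m)$ sketches. We use the theorem of Alon, Dietzfelbinger, Miltersen, Petrank and Tardos [2], since improved in [16]: if at most $2^d$ vectors are hashed by a uniformly random linear map to $\mathbb F_2^d$, with $d\ge2$, then the largest bucket has expected size $O(d\log d)$.

**Theorem 3.** *For all $n\ge2$ and $m\ge1$, there is a propagating Horn $(n,m)$-encoding of size $m\cdot n^{O(1)}$. A randomized algorithm constructs one in time $m\cdot n^{O(1)}$, with success probability at least $1-2^{-n}$. A deterministic algorithm constructs one of size $(mn)^{O(1)}$ in time $(mn)^{O(1)}$.*

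*Proof.* By Lemma 1, it suffices to give a monotone circuit. We may assume $m<(n+1)^n$, since otherwise the bound is never violated.

Let $d=\lceil\log(m+3)\rceil$. Choose independent uniform vectors $L(i,a)\in\mathbb F_2^d$ for $i\in[n]$ and $a\in\Gamma$, and let $h(u)=\sum_i L(i,u_i)$. This is a random linear map of the bits of $u$. Define the buckets
$$X_{j,v}=\{u\in P_j(G)\mid h(u)=v\}.$$
We call $h$ *good* for $G$ if all buckets have at most $t$ elements. Summing the expected maximal sizes over $j$ and applying Markov's inequality gives a capacity $t=O(nd\log d)=n^{O(1)}$ such that, for every $G$ with $\#(G)\le m$, the map $h$ is good with probability at least $1/2$.

The circuit computes a vector $\sigma_{j,v}$ for each bucket. For $j=1$, it computes the sketch directly, by applying Lemma 2 to the words of length one. For the next level, observe that
$$X_{j+1,v}=\bigcup_{b\in\Gamma}\{ub\mid u\in X_{j,\,v+L(j+1,b)},\ ub\in P_{j+1}(G)\}.$$
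The bit $(i,a)$ in row $[q,r]$ of its sketch is thus set if and only if, for some $b$, some $u\in X_{j,\,v+L(j+1,b)}$ satisfies
$$ub\in P_{j+1}(G)\ \wedge\ ub\equiv r \!\!\pmod q\ \wedge\ (ub)_i=a .$$
By Lemma 2, this condition has a monotone circuit $\psi_b$ of polynomial size. We compute the bit as $\bigvee_b\psi_b^\exists(\sigma_{j,\,v+L(j+1,b)},G)$. By Lemma 3 and induction on $j$, the vector $\sigma_{j,v}$ always covers $X_{j,v}$, and it is the sketch of $X_{j,v}$ if $h$ is good.

It remains to count. Let $N_v$ be the maximum, over $q\in Q$, of the number of non-zero rows $\sigma_{n,v}[q,r]$, capped at $t+1$. We always have $N_v\ge\min(t+1,|X_{n,v}|)$, because any $t+1$ or fewer words are separated by some prime. If $h$ is good, then $N_v\le|X_{n,v}|\le t$.

The circuit accepts if some $N_v$ equals $t+1$ or if $\sum_v N_v>m$. These numbers can be computed in unary and added by Batcher's sorting networks [3], which are monotone and use $O(M\log^2M)$ gates on $M$ wires. The total size is $2^d(nt)^{O(1)}=m\cdot n^{O(1)}$.

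The circuit accepts every graph with $\#(G)>m$, whatever $h$ is. It rejects a graph with $\#(G)\le m$ whenever $h$ is good. As in [1], we take the conjunction of $n^2+n$ independent copies. There are $2^{n^2}$ graphs, so the result is correct on all of them with probability at least $1-2^{-n}$.

For the deterministic construction, use a single bucket per level and the capacity $t=m$. ∎

Suppose that the conjunction of a synthesis formula with $V$ variables and this encoding is unsatisfiable. Branch on the $V$ variables. At each leaf, either a clause of the synthesis formula is false or unit propagation reaches a conflict. This gives a resolution refutation of size $2^V\cdot m\cdot n^{O(1)}$. For the instance of Theorem 2, we have $V=n^{O(1)}$ and obtain size $2^{n^{O(1)}}$.

### 4.2 Lower bounds

We now show that the dependence on $m$ cannot be made subpolynomial. We start with a hard constraint satisfaction problem.

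Let $F$ be a 3-CNF over a set $U$ of variables, and let $N\ge2$. A *tuple* for a clause $C$ is a map from the variables of $C$ to $[N]$. A *table* $T$ selects a set $T_C$ of tuples for each clause. It is represented by one bit for each clause and tuple. We use two kinds of tables.

- For $X\colon U\to[N]$, the table $T^X$ selects for each clause only the restriction of $X$.
- For $Y\colon U\times[N]\to\{0,1\}$, the table $T^Y$ selects the tuples $x$ for which the assignment $v\mapsto Y(v,x(v))$ satisfies the clause.

**Theorem 4 (Garg, Göös, Kamath and Sokolov [13]).** *There are an integer $\Delta\ge1$ and a constant $\beta>0$ such that the following holds for all sufficiently large $\nu$ and $w$. Let $F$ be an unsatisfiable 3-CNF with at most $\nu$ variables whose refutations have width at least $w$, and let $N=\nu^\Delta$. Every monotone circuit that accepts all $T^X$ and rejects all $T^Y$ has size at least $\nu^{\beta w}$.*

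This is the lifting theorem of [13] for the index gadget, applied to $F$ padded with unused variables. A separating circuit gives a rectangle-dag that finds a bit set in $T^X$ but not in $T^Y$. Such a bit names a clause falsified by $v\mapsto Y(v,X(v))$.

We need formulas that are also sparse and far from satisfiable.

**Lemma 4.** *There are constants $\varepsilon>0$ and $D$ such that, for every sufficiently large $k$, some 3-CNF $F$ over $k$ variables has the following properties.*

1. *Each clause has three distinct variables and shares a variable with another clause. Each variable occurs in at most $D$ clauses.*
2. *Every assignment falsifies at least $\varepsilon k$ clauses.*
3. *Every refutation has width at least $\varepsilon k$.*

*Proof.* Draw $200k$ clauses independently at random. With probability $1-o(1)$, refutations need width $\Omega(k)$ [6]. By the Chernoff bound, a fixed assignment falsifies fewer than $12k$ clauses with probability at most $e^{-25k/8}$. Thus, with probability $1-o(1)$, no assignment does.

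Let $\deg(v)$ be the number of occurrences of $v$. At most $\sum_v\deg(v)^2/D$ clauses contain a variable with $\deg(v)>D$, and the sum has expectation $O(k)$. For a large constant $D$, there are at most $k$ such clauses with probability at least $1/2$. Fix an outcome with all three properties and delete these clauses.

Finally, delete the clauses that share no variable with another clause. This last step does not change the least number of falsified clauses. Neither deletion decreases the required width. ∎

We translate a table for such a formula into a graph. The basic gadget makes a cycle commit to one of $N^3$ tuples by means of a single vertex.

**Selectors.** Order the tuples of a clause and identify them with $1,\dots,\ell$, where $\ell=N^3$. A *selector* has a center $z$ and vertices $a_i,a_i',b_i,b_i'$ for $i\in[\ell]$. Its edges are

- the *ascending path* $z\to a_1\to a_1'\to a_2\to\dots\to a_\ell\to a'_\ell$,
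- the *descending path* $b_\ell\to b_\ell'\to b_{\ell-1}\to\dots\to b_1\to b_1'\to z$, and
- the *rungs* $a_i\to b_i$ and $a_i'\to b_i'$.

Edges called *wires* will enter the selector at the vertices $a_i'$ and leave it at the vertices $b_i$; see Figure 1. The *route of $i$* starts at $a_i'$, takes the rung to $b_i'$, descends to $z$, ascends to $a_i$, and takes the rung to $b_i$. It visits exactly $z$ and the vertices with index at most $i$.

```
               wire                wire
                ↓                   ↓
  ┌──→ a1 ────→ a1' ────→ a2 ────→ a2' ────→ ...
  │       ╲   ╱              ╲   ╱
  z         ╳                  ╳
  ↑       ↙   ↘              ↙   ↘
  └─── b1' ←─── b1 ←───── b2' ←─── b2 ←───── ...
                ↓                   ↓
               wire                wire
```
*Figure 1. The first two stages of a selector.*

**Comparators.** For each ordered pair of different clauses $C,C'$ and each common variable $v$, we build a *comparator* from two selectors.

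- The *sender* is a selector for $C$, with the tuples ordered by increasing value at $v$. We prolong its descending path by a new first vertex $s$. Let $\mathrm{pre}_x$ be the predecessor of $b_x$ on this path.
- The *receiver* is a selector for $C'$, with the tuples ordered by decreasing value at $v$. We prolong its ascending path by a new last vertex $f$. Let $\mathrm{post}_{x'}$ be the successor of $a'_{x'}$ on this path.

Ties are broken arbitrarily. We add a *link* $\mathrm{pre}_x\to\mathrm{post}_{x'}$ whenever $x(v)\le x'(v)$. The two centers and the vertices $s$ and $f$ are the *hubs* of the comparator. The total number $K$ of hubs satisfies $4\le K\le4D^2k$.

**The graph $H(T)$.** Each clause belongs to at most $6D$ comparators. We can therefore color the comparators with $\chi=12D$ colors so that comparators sharing a clause have different colors.

For each clause $C$, arrange its selectors by increasing color between two new vertices $\mathrm{in}_C$ and $\mathrm{out}_C$. Consecutive members of this sequence are joined by a *bundle* of wires:

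- $\mathrm{in}_C\to a'_x$ into the first selector, for each $x\in T_C$;
- $b_x\to a'_x$ from one selector to the next, for each tuple $x$;
- $b_x\to\mathrm{out}_C$ from the last selector, for each tuple $x$.

Finally, arrange all pairs $(\mathrm{in}_C,\mathrm{out}_C)$ and $(s,f)$ in a cyclic order. Add a *ring edge* from the second vertex of each pair to the first vertex of the next pair. Each bit of $T$ controls one edge of $H(T)$, and all other edges are fixed.

**Lemma 5.** *If a cycle of $H(T)$ visits the center of a selector and is not contained in that selector, then it contains one of its routes. It enters and leaves this route by wires.*

*Proof.* Suppose the cycle contains the path that descends from $b_i'$ to $z$ and ascends to $a_i$. This holds for $i=1$. Both the successor of $a_i$ and the predecessor of $b_i'$ on the cycle lie in $\{a_i',b_i\}$, since these vertices have no other such neighbors. The two are different, because otherwise the cycle would close inside the selector. Two cases remain.

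If the cycle uses both rungs of index $i$, it contains the route of $i$. The only remaining way into $a_i'$ is a wire, and so is the only remaining way out of $b_i$.

Otherwise, the cycle uses $a_i\to a_i'$ and $b_i\to b_i'$, and neither rung. It must then leave $a_i'$ along the ascending path and reach $b_i$ along the descending path. For $i<\ell$, this gives our assumption for $i+1$. For $i=\ell$, it is impossible, since no selector has both of its paths prolonged. ∎

The next lemma contains the control over all cycles that we need.

**Lemma 6.** *There are constants $\theta\in(0,1/2]$ and $\kappa$, independent of $k$ and $N$, with the following properties.*

1. *Every graph $H(T^X)$ has a cycle through all hubs.*
2. *Every cycle of a graph $H(T^Y)$ misses at least $\theta K$ hubs.*
3. *Every graph $H(T)$ has at most $N^{\kappa k}$ cycles.*

*Proof.* (1) For each clause $C$, go from $\mathrm{in}_C$ to $\mathrm{out}_C$ along the routes of the restriction of $X$ to $C$. In each comparator, the two chosen tuples $x$ and $x'$ agree at $v$. We can thus descend from $s$ to $\mathrm{pre}_x$, take the link to $\mathrm{post}_{x'}$, and ascend to $f$. This path avoids both routes. The ring edges join all these disjoint paths into one cycle.

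(2) Let $\gamma$ be a cycle that misses $\mu$ hubs. If $\gamma$ lies inside a selector, it visits at most one hub, and we are done. Otherwise, Lemma 5 applies to every center on $\gamma$.

By induction on the color, call a comparator *intact* if $\gamma$ visits its four hubs and the selectors immediately preceding its two selectors, where they exist, belong to intact comparators. We make two claims about an intact comparator.

- The cycle $\gamma$ uses exactly one wire in each of its two incoming and two outgoing bundles.
- The tuples $x$ and $x'$ of the routes in its sender and its receiver satisfy $x(v)\le x'(v)$.

Each incoming bundle is used at most once, either by induction or because it starts in a single vertex $\mathrm{in}_C$. By Lemma 5, each of the four bundles is used at least once. Hence, $\gamma$ enters the comparator exactly three times: by two wires and by the ring edge into $s$. It also leaves three times, once by the ring edge out of $f$. So each outgoing bundle is used exactly once, which is the first claim.

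It follows that $\gamma$ enters the sender, including $s$, twice, but leaves it by only one wire. It therefore uses a link $\mathrm{pre}_y\to\mathrm{post}_{y'}$. If $y$ came before $x$ in the order of the sender, then $\mathrm{pre}_y$ would be an inner vertex of the route of $x$, and $\gamma$ could not use the link. For the same reason, $y'$ does not come before $x'$ in the order of the receiver. We obtain the second claim:
$$x(v)\le y(v)\le y'(v)\le x'(v).$$

Each comparator immediately precedes at most two others, both of larger color. A missed hub therefore prevents fewer than $2^\chi$ comparators from being intact. Call a clause *intact* if all its comparators are. All but at most $2^{\chi+1}\mu$ clauses are intact.

In an intact clause $C$, every bundle carries exactly one wire of $\gamma$. All its routes thus belong to the same tuple $x_C$, and the first wire shows that $x_C\in T^Y_C$. If two intact clauses share a variable $v$, their two comparators for $v$ give $x_C(v)=x_{C'}(v)$. The tuples therefore extend to a common map $X$, and the assignment $v\mapsto Y(v,X(v))$ satisfies all intact clauses. By Lemma 4,
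$$2^{\chi+1}\mu\ \ge\ \varepsilon k\ \ge\ \varepsilon K/(4D^2).$$

(3) Call the hubs and the vertices $\mathrm{in}_C$ and $\mathrm{out}_C$ *terminals*. There are $O(k)$ of them. The other vertices are partitioned into ascending and descending paths. Order the four paths of a comparator as follows: ascending path of the sender, descending path of the sender, ascending path of the receiver, descending path of the receiver.

Every edge from one of these paths to another leads to a later path of the same comparator or to a comparator of larger color. Thus, every cycle contains a terminal, and it meets at most $4\chi$ paths between two consecutive terminals. At most $3N^6$ edges leave any path or terminal. From each terminal, there are consequently at most $(3N^6)^{4\chi+1}$ ways to reach the next one. A cycle is determined by this choice for each terminal it visits, which leaves $N^{O(k)}$ possibilities. ∎

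It remains to turn the visits to hubs into a difference in the number of cycles. For this, we use chains of diamonds, as in [17]. A *chain of length $L$* consists of $L$ consecutive stages, each with two parallel paths of length two. It has $3L+1$ vertices and can be traversed in $2^L$ ways.

**Theorem 5.** *There are constants $\delta>0$ and $c$ such that the following holds for all sufficiently large $n$ and all $m$ with $n^c\le m\le2^{n^\delta}$. Suppose that, among the graphs on $[n]$ of outdegree at most two, a CNF admits all those with at most $m$ cycles and detects all those with at least $m^{1+\delta}$ cycles. Then it has size at least $m^\delta$.*

*Proof.* Set
$$\nu=\lfloor n^{1/(7\Delta)}\rfloor,\qquad N=\nu^\Delta,\qquad \eta=\frac{\theta}{2(\kappa+4D^2)},\qquad k=\Big\lfloor\frac{\eta\log m}{\log N}\Big\rfloor .$$
If $c$ is large enough, then $k$ is large enough for Lemma 4 and for Theorem 4 with width $\varepsilon k$. If $\delta$ is small enough, then $k\le\log m\le\nu$. The choice of $\eta$ ensures that
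$$N^{\kappa k}\,2^K\le m^{\theta/2}\qquad\text{and}\qquad N^k\ge m^{\eta/2}.$$

Take the formula of Lemma 4 and the graphs $H(T)$. Replace every hub by a chain of length $L=\lceil(1+\theta/2)\log m/K\rceil$. A cycle through $j$ hubs becomes $2^{Lj}$ cycles, and no other cycles arise.

Next, replace the potential outgoing edges of every vertex of outdegree greater than two by a binary tree. This does not change the number of cycles, and each bit of $T$ still controls one edge. The resulting graph $G(T)$ has $O(kN^6+KL)=O(n^{6/7}\log m)$ vertices. For $\delta<1/7$ and large $n$, we can pad it to $n$ vertices.

By Lemma 6,
$$\#(G(T^X))\ \ge\ 2^{LK}\ \ge\ m^{1+\theta/2},$$
whereas
$$\#(G(T^Y))\ \le\ N^{\kappa k}\,2^{(1-\theta)LK}\ \le\ N^{\kappa k}\,2^K\,m^{(1-\theta)(1+\theta/2)}\ \le\ m .$$

For $\delta\le\theta/2$, the given CNF therefore detects every $G(T^X)$ and no $G(T^Y)$. Let $S$ be its size. Lemma 1 gives a monotone circuit of size $O(S^3)$ that accepts all $T^X$ and rejects all $T^Y$. By Theorem 4, this circuit has size at least
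$$\nu^{\beta\varepsilon k}=N^{\beta\varepsilon k/\Delta}\ \ge\ m^{\beta\varepsilon\eta/(2\Delta)}.$$
The claim follows for sufficiently small $\delta$. ∎

**Corollary 1.** *There is a $\delta>0$ such that, for all sufficiently large $n$ and all $1\le m\le2^{n^\delta}$, the smallest propagating $(n,m)$-encoding has size between $\max(n,m^\delta)$ and $m\cdot n^{O(1)}$.*

*Proof.* In this range, the empty graph satisfies the bound and the complete graph violates it. The constraint thus depends on some edge variable and, by symmetry, on at least $n$ of them. For $\delta\le1/c$, this settles the case $m<n^c$. The rest follows from Theorems 3 and 5. ∎

## 5 Conclusions

The cycle bound of bounded cycle synthesis does not need a guessed witness. Witness trees can force refutations that are doubly exponential in the number of states. Unit propagation can instead enforce the bound on a Horn formula whose size is linear in $m$ and polynomial in $n$. For $m\le2^{n^\delta}$, a polynomial dependence on $m$ is unavoidable for every propagating encoding. In particular, the succinctness of a binary cycle bound cannot be carried over to such an encoding.

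Our bounds match only up to a polynomial. The constant $\delta$ is small, and we have not determined whether size $m^{\alpha}\cdot n^{O(1)}$ is possible for some $\alpha<1$. The polynomial in $n$ in Theorem 3 is large, and we have not evaluated the encoding experimentally. Its practical value will depend on how far this factor can be reduced.
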